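# Online linear discriminant analysis near α = 1 can forget the principal features: a sharp limit on the learning coefficient for spherical Gaussian classes

Claude

*Autonomous unpublished manuscript*

**Abstract—** Hiraoka et al. introduced a one-parameter family of algorithms for online linear discriminant analysis (OLDA), and observed that large learning coefficients $\eta$ are tolerated best near the parameter value $\alpha=1$. We determine a limit of this advantage. For Gaussian classes in fixed dimension, we let $\alpha\to1$ with $(1-\alpha)/\eta$ fixed, and show that the algorithm follows a different matrix dynamics from the one it was derived from. Suppose that the classes are spherical, that no regularization is used, and that the between-class matrix has simple positive eigenvalues $b_1>\dots>b_r$, where $r$ exceeds the number $L$ of features. From a small random initial value, with high probability, the algorithm first finds the principal features. It keeps them if $\eta<2(1-\alpha)/((L+1)b_{L+1})$. For larger $\eta$, apart from finitely many ratios $(1-\alpha)/\eta$, it leaves them and selects the $L$ *smallest* eigenvalues above $2(1-\alpha)/((L+1)\eta)$ for a superpolynomially long time. A conserved signature identifies all basins of attraction of the new dynamics up to a null set. For slightly non-spherical classes, the algorithm can settle at correctly normalized matrices which do not solve the eigenvalue problem.

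## I. Introduction

Linear discriminant analysis (LDA) extracts $L$ features from $N$-dimensional data. Given the between-class matrix $B$ and the within-class matrix $W$, it seeks an $N\times L$ matrix $A$ and a symmetric matrix $\Gamma$ with

$$BA=WA\Gamma,\qquad A^TWA=I. \tag{1}$$

The wanted solutions are the *principal* ones, for which $\Gamma$ carries the $L$ largest generalized eigenvalues.

Hiraoka, Hidai, Mizoguchi, Mishima and Yoshizawa [1] studied the family

$$\dot A=BA-\alpha BAA^TWA-(1-\alpha)WAA^TBA. \tag{2}$$

They obtained an online algorithm by using one sample in place of $W$, appealing to stochastic approximation. For $0<\alpha<1$, they showed that a stable fixed point of (2) which fails to solve (1) must lie far from the origin: $A^TWA$ has an eigenvalue at least $1/\alpha$. Their experiment indicated that $\alpha\approx1$ improves stability for large learning coefficients. Related algorithms are treated in [2][3].

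Convergence of rules of this kind has been analyzed for Oja's rule [4][7] and for generalized eigenvalue problems [5][6]. These analyses fix the rule and let the learning coefficient become small, so that the averaged dynamics governs the leading behavior. Sampling noise is also known to move learned features inside the principal subspace [8]. Neither line of work covers the case where $1-\alpha$ is as small as the learning coefficient $\eta$.

We show that in this case the noise decides which subspace is learned. For spherical Gaussian classes we find the exact threshold for $\eta$ and the subspace which is learned beyond it. The results concern the complete algorithm of [1], including its running estimates of the class means.

Our method of separating time scales is due to Katzenberger [9]. Noise-induced drift along a manifold of minima has been studied for gradient descent in [10][11][12], and Theorem 1 adapts the approach of [9][11][12] to OLDA. The main contribution is the explicit limit dynamics and its global analysis in the spherical case, for any number of features below the rank of $B$. To our knowledge, the resulting selection of interior eigenvalues is new.

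## II. OLDA algorithm and its limit dynamics

The pairs $(x(t),c(t))$, $t=1,2,\dots$, are independent and identically distributed. Class $c\in\{1,\dots,M\}$ has probability $\pi_c>0$, and

$$x(t)=\mu^{c(t)}+n_t,\qquad n_t\sim\mathcal N(0,\Sigma),$$

where $n_t$ is independent of $c(t)$ and $\Sigma$ is positive definite. With $\mu=\sum_c\pi_c\mu^c$ and a regularization coefficient $\epsilon\ge0$, put

$$B=\frac1M\sum_c(\mu^c-\mu)(\mu^c-\mu)^T,\qquad W=\Sigma+\epsilon I .$$

Let $\bar x(t)$ and $\bar x^c(t)$ be the overall and class sample means at time $t$. Before class $c$ appears, $\bar x^c$ is an arbitrary fixed vector. Define $\hat B_t$ as $B$, with these sample means in place of $\mu$ and $\mu^c$. Let $w_t=x(t)-\bar x^{c(t)}(t)$ and $\hat W_t=w_tw_t^T+\epsilon I$. Equations (3)–(12) of [1] amount to

$$A(t)=A+\eta\big[\hat B_tA-\alpha\hat B_tAA^T\hat W_tA-(1-\alpha)\hat W_tAA^T\hat B_tA\big], \tag{3}$$

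where $A=A(t-1)$. We fix the data distribution and $\kappa\ge0$, and consider

$$\alpha=1-\kappa\eta,\qquad \eta\to0 .$$

Two time scales appear. In the fast time $s=\eta t$, the relevant dynamics is (2) with $\alpha=1$:

$$dA/ds=f(A)=BA\,D(A),\qquad D(A)=I-A^TWA. \tag{4}$$

Denote its flow by $\varphi_s$. Let $\mathcal M$ be the manifold of matrices $X$ such that $X^TWX=I$ and all eigenvalues of $X^TWBX$ have positive real part. Let $\mathcal U$ be the set of $A$ for which $\Phi(A)=\lim_{s\to\infty}\varphi_s(A)$ exists and lies in $\mathcal M$.

In the slow time $\tau=\eta^2t$, the algorithm moves along $\mathcal M$. For symmetric $L\times L$ matrices $U$, put

$$\mathcal L_AU=(A^TWBA)U+U(A^TWBA)^T .$$

For $X\in\mathcal M$, the eigenvalues of $\mathcal L_X$ have positive real part. Hence

$$\Pi_XV=V-BX\,\mathcal L_X^{-1}(X^TWV+V^TWX)$$

is well defined. It is the projection onto the tangent space of $\mathcal M$ along $\{BXU:U=U^T\}$. With $n\sim\mathcal N(0,\Sigma)$, put

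$$\xi=X^T(\Sigma-nn^T)X,\qquad U_s=e^{-s\mathcal L_X}\xi,\qquad K(X)=\mathbf E\int_0^\infty U_s\,(\mathcal L_XU_s)\,ds .$$

The *limit dynamics* is

$$\frac{dX}{d\tau}=h(X)=\Pi_X\big[\kappa(BX-WXJ)-B^2XK(X)\big],\qquad J=X^TBX. \tag{5}$$

The first term comes from (2). The second is created by the sampling noise.

The field $h$ is smooth, and $h(XO)=h(X)O$ for orthogonal $O$. Thus (5) induces a dynamics of the subspace $\operatorname{span}X$. A *sink* is a fixed subspace at which all eigenvalues of the linearized induced dynamics have negative real part.

We write $|\cdot|$ for the Frobenius norm, and put $t_\eta=\exp(\eta^{-1/500})$. The exponent is not optimized.

## III. Main theorems

The first theorem holds for every $\Sigma$.

**Theorem 1** *Fix $A(0)\in\mathcal U$, and let $X$ solve (5) with $X(0)=\Phi(A(0))$. Fix $s_1>0$ and $0<\tau_0<\tau_1$. The following quantities tend to zero in probability as $\eta\to0$:*

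*(a) $\max_{\eta t\le s_1}|A(t)-\varphi_{\eta t}(A(0))|$;*

*(b) $\max_{\tau_0\le\eta^2t\le\tau_1}|A(t)-X(\eta^2t)|$, if $X$ exists on $[0,\tau_1]$;*

*(c) $\max_{\tau_0/\eta^2\le t\le t_\eta}|A(t)A(t)^T-X(\eta^2t)X(\eta^2t)^T|$, if $X$ exists on $[0,\infty)$ and its span converges to a sink.*

The remaining theorems use the following assumption.

**Assumption S.** $\Sigma=\sigma^2I$. The matrix $B$ has rank $r>L$, and its positive eigenvalues are simple. With

$$\nu=\sigma^2+\epsilon,\qquad \gamma=\frac{L+1}{2}\,\frac{\sigma^4}{\nu^2},\qquad \theta=\frac\kappa\gamma=\frac{1-\alpha}{\gamma\eta},$$

the number $\theta$ is positive and is not an eigenvalue of $B$.

Write $b_1>\dots>b_r>0=b_{r+1}=\dots=b_N$ for the eigenvalues of $B$, and $e_k$ for orthonormal eigenvectors. Let $m$ be the number of eigenvalues above $\theta$. For $L\le k\le r$, let

$$E_k=\operatorname{span}(e_{k-L+1},\dots,e_k),$$

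and let $P_k$ be the orthogonal projection onto $E_k$. The principal subspace is $E_L$. Finally, put

$$H(X)=X^TB(B-\theta I)^{-1}X .$$

**Theorem 2** *Under Assumption S, the dynamics (5) has the following properties.*

*(a) The signature of $H(X(\tau))$ is constant, and $|\det H(X(\tau))|$ is nondecreasing.*

*(b) The sinks are exactly the subspaces $E_k$ with $m\le k\le m+L$ and $L\le k\le r$.*

*(c) For almost every $X(0)\in\mathcal M$, the solution exists for all $\tau\ge0$ and its span converges to $E_{m+L-p}$, where $p$ is the number of positive eigenvalues of $H(X(0))$.*

**Theorem 3** *Under Assumption S, let $A(0)=\delta G_0$, where $G_0$ has independent standard normal entries and is independent of the data. For every $d>0$ and every sufficiently small $\delta>0$, there are $\tau_0,\eta_0>0$ with the following property. If $0<\eta<\eta_0$ and $\alpha=1-\gamma\theta\eta$, then with probability at least $1-d$,*

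$$|\nu A(t)A(t)^T-P_L|<d\quad\text{at }t=\lfloor\tau_0/\eta\rfloor,$$

$$|\nu A(t)A(t)^T-P_{\max(L,m)}|<d\quad\text{for all }\tau_0/\eta^2\le t\le t_\eta .$$

**Theorem 4** *Under Assumption S, let $A(0)\in\mathcal U$, and suppose that the solution of (5) from $\Phi(A(0))$ tends to a sink $E$. Let $Q$ be symmetric, with $e_j^TQe_k\ne0$ for some $e_k\in E$ and some $e_j\notin E$ with $j\le r$. Replace $\Sigma$ by $\sigma^2I+\lambda Q$, keeping $\kappa$ and $A(0)$.*

*For all sufficiently small $\lambda\neq0$, Theorem 1(c) applies to the new data, and a basis $X_\lambda$ of the limiting sink satisfies*

$$X_\lambda^TWX_\lambda=I,\qquad BX_\lambda\ne WX_\lambda(X_\lambda^TBX_\lambda).$$

Theorem 2 says that (5) selects the $p$ eigenvalues immediately above $\theta$ and the $L-p$ eigenvalues immediately below it. The integer $p$ can be read from the initial value.

Theorem 3 describes learning followed by forgetting. The algorithm reaches the principal solution in $O(1/\eta)$ steps. If $m>L$, it then moves to $E_m$ in $O(1/\eta^2)$ steps. The solutions spanning $E_m$ are unstable for (2) for every $\alpha<1$, since the linearization of (2) has the eigenvalue $(1-\alpha)(b_1-b_m)>0$ there.

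Theorem 4 shows that the separation between true and spurious solutions in [1] does not extend from (2) to the algorithm in this regime. The algorithm settles where all eigenvalues of $A^TWA$ are close to 1, yet its distance from the solutions of (1) does not tend to zero with $\eta$.

## IV. Derived bound on the learning coefficient

In Theorem 3, the principal subspace is retained exactly when $m\le L$, that is, when

$$\eta<\eta_c=\frac{2(1-\alpha)}{(L+1)\,b_{L+1}}\Big(1+\frac{\epsilon}{\sigma^2}\Big)^2 . \tag{6}$$

The threshold tends to zero as $\alpha\to1$. For $\epsilon=0$ it does not depend on $\sigma$, so well separated classes offer no protection.

The speed is limited below the threshold too. By Lemma 5, the slowest decay rate of (5) at $E_L$, measured per step, is

$$\eta\,(1-\alpha-\gamma\eta b_{L+1})(b_L-b_{L+1})\le\frac{(1-\alpha)^2(b_L-b_{L+1})}{4\gamma b_{L+1}},$$

with equality at $\eta=\eta_c/2$. The corresponding rate of (2) is $\eta(1-\alpha)(b_L-b_{L+1})$, which keeps growing with $\eta$.

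## V. Example

Take four equally likely spherical classes with means

$$(a_1,a_2,a_3),\quad(a_1,-a_2,-a_3),\quad(-a_1,a_2,-a_3),\quad(-a_1,-a_2,a_3),$$

where $a_1>a_2>a_3>0$. Then $B=\operatorname{diag}(a_1^2,a_2^2,a_3^2)$. Let $L=1$ and $\epsilon=0$, so that $\gamma=1$. By Theorem 3, the algorithm first finds $e_1$. Its later behavior is as follows.

| Ratio $(1-\alpha)/\eta$ | Feature kept | Fisher ratio relative to the optimum |
|---|---|---|
| above $a_2^2$ (and not $a_1^2$) | $e_1$ | $1$ |
| between $a_3^2$ and $a_2^2$ | $e_2$ | $a_2^2/a_1^2$ |
| between $0$ and $a_3^2$ | $e_3$ | $a_3^2/a_1^2$ |

The retained fraction of the optimal Fisher ratio can thus be arbitrarily small.

## VI. Discussion

The mechanism has a simple heuristic description when $L=1$, $\alpha=1$ and $\epsilon=0$. If the means are known, each step multiplies the $k$-th eigencoordinate by $1+\eta b_k(1-z^2)$, where $z=A^Tn_t$. The mean logarithm of this factor is about $\eta b_k\mathbf E(1-z^2)-\eta^2b_k^2$. Large eigenvalues pay a quadratic penalty. The advantage which (2) gives them is of order $\eta(1-\alpha)$, so the two effects balance when $\eta$ is comparable to $1-\alpha$.

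There is no conflict with the theorems of [1], which concern (2). Nor is there one with stochastic approximation, since $\theta\to\infty$ when $\eta\to0$ with $\alpha<1$ fixed. Theorem 3 does show that a test after a fixed number of steps can miss a later loss of the features.

Our results are asymptotic in fixed dimension, and give no numerical value of $\eta_0$. The threshold (6) requires $L<\operatorname{rank}B$. For covariances far from spherical, Theorem 1 still applies, but the global behavior of (5) remains open.

## VII. Conclusion

When $1-\alpha$ and $\eta$ are small and comparable, OLDA on Gaussian classes, started in $\mathcal U$, is governed in the long run by (5). Under Assumption S, this dynamics selects eigenvalues adjacent to $(1-\alpha)/(\gamma\eta)$. From small random initial values, (6) is the exact condition in this limit for keeping the principal features.

## Appendix: Proofs of theorems

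Constants $C,\beta>0$ do not depend on $\eta$ and may change from line to line. Smoothness of limit maps is classical [13]. We include a short proof for our case.

**Lemma 1** *The set $\mathcal U$ is open, and $\Phi:\mathcal U\to\mathcal M$ is an analytic submersion which also depends analytically on $W$. On each compact subset of $\mathcal U$,*

$$|D(\varphi_s(A))|+|\varphi_s(A)-\Phi(A)|\le Ce^{-\beta s}|D(A)|\qquad(s\ge0). \tag{7}$$

Proof: Along (4) we have $dD/ds=-\mathcal L_AD$. This also holds for complex $A$ and complex symmetric $W$, with transposes taken without conjugation.

Fix $X\in\mathcal M$. In a suitable Hermitian norm, $D$ decays at a uniform exponential rate as long as $A$ stays in a small complex ball around $X$ and $W$ is near its given value. Since $|f(A)|\le C|D(A)|$, solutions starting in a smaller ball never leave the first ball, and converge uniformly. The limit is holomorphic, being a uniform limit of holomorphic maps. Real limits lie in $\mathcal M$, and (7) holds on the smaller ball. Since $\Phi$ is the identity on $\mathcal M$, it is a submersion near $\mathcal M$.

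Any point of $\mathcal U$ has a neighborhood which some $\varphi_s$ maps diffeomorphically into such a ball. During this finite time $|D|$ changes by a bounded factor. The claims follow from $\Phi=\Phi\circ\varphi_s$ and compactness. ■

**Lemma 2** *On $\mathcal U$ we have $\partial\Phi(A)[f(A)]=0$. For $X\in\mathcal M$,*

$$\partial\Phi(X)=\Pi_X,\qquad \tfrac12\mathbf E\,\partial^2\Phi(X)[BX\xi,BX\xi]=-\Pi_X[B^2XK(X)].$$

Proof: The first identity holds because $\Phi$ is constant on trajectories. Apply it at $A=X+aBXU$, with $U$ symmetric and $a$ small. There $D(A)=-a\mathcal L_XU+a^2U'$ with $U'$ symmetric.

The coefficient of $a$ gives $\partial\Phi(X)[BX\mathcal L_XU]=0$. Since $\mathcal L_X$ is invertible, $\partial\Phi(X)$ annihilates $BXU$ for every symmetric $U$. It is the identity on the tangent space, so it equals $\Pi_X$.

The coefficient of $a^2$ now gives

$$\partial^2\Phi(X)[BXU,BX\mathcal L_XU]=-\Pi_X[B^2XU(\mathcal L_XU)].$$

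Consequently

$$\frac{d}{ds}\,\tfrac12\partial^2\Phi(X)[BXU_s,BXU_s]=\Pi_X[B^2XU_s(\mathcal L_XU_s)].$$

Integrate over $[0,\infty)$ and take expectations. ■

From now on, $\ell=\eta^{-1/100}$.

**Lemma 3** *Let $y_t$ be martingale differences of fixed dimension, possibly depending on $\eta$, with $|y_t|\le C(1+|n_t|^4)$. With probability tending to one,*

$$\Big|\sum_{t'<u\le t}y_u\Big|\le\ell\sqrt{t-t'}\qquad\text{for all }0\le t'<t\le t_\eta .$$

Proof: Gaussian moments give $\|y_u\|_q\le Cq^2$ for $q\ge2$. Burkholder's inequality [14] states that $\|\sum y_u\|_q\le(q-1)\|(\sum|y_u|^2)^{1/2}\|_q$. By Minkowski's inequality, this is at most $Cq^3\sqrt{t-t'}$.

Take $q=3\eta^{-1/500}$. For small $\eta$ we have $Cq^3/\ell\le1/e$, so each inequality fails with probability at most $e^{-q}=t_\eta^{-3}$. There are at most $t_\eta^2$ pairs $(t',t)$. ■

**Proof of theorem 1:** Choose a compact neighborhood $\mathcal C\subset\mathcal U$ of the closure of the fast trajectory from $A(0)$. For (b), let it also be a neighborhood of $X([0,\tau_1])$. For (c), let it also be a neighborhood of the compact set consisting of $X([0,\infty))$ and all $W$-orthonormal bases of the sink.

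Let $t_*$ be the first time at which $A(t)\notin\mathcal C$. In Steps 1–3, all times are at most $\min(t_*,t_\eta)$. We use Lemma 3 for finitely many sequences. Those involving $A(t-1)$ are multiplied by the predictable indicator of $t\le t_*$. We work on the event that all the resulting bounds hold. On this event the error estimates below are deterministic and uniform in time.

*Step 1: the sample means.* Apply Lemma 3 to $n_t$, $x(t)-\mu$, $1_{c(t)=c}-\pi_c$ and $1_{c(t)=c}\,n_t$. It gives $|n_t|\le\ell$. For $t\ge C\ell^2$, class $c$ has appeared at least $\pi_ct/2$ times, and all sample means have error $O(\ell/\sqrt t)$. At every time their errors are $O(\ell)$, and hence also $O(\ell^2/\sqrt t)$.

Put $\tilde W_t=n_tn_t^T+\epsilon I$. For all $t\ge1$ we obtain

$$|\hat B_t|+|\hat W_t|\le C\ell^2,\qquad|\hat B_t-B|+|\hat W_t-\tilde W_t|\le C\ell^3/\sqrt t . \tag{8}$$

For $t\ge t_0:=\lceil\ell/\eta\rceil$ we have the better bounds

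$$|\hat B_t-B|\le\frac{C\ell}{\sqrt t},\qquad|\hat W_t-\tilde W_t|\le\frac{C\ell^2}{\sqrt t},\qquad|\hat B_t-\hat B_{t-1}|\le\frac{C\ell}t. \tag{9}$$

Each step of (3) has size $O(\eta\ell^4)$. Thus all iterates up to $t_*$, and the segments joining consecutive ones, lie in a fixed compact subset of $\mathcal U$.

*Step 2: the fast motion.* Write $A=A(t-1)$ and $\xi_t=A^T(\Sigma-n_tn_t^T)A$. By (8),

$$A(t)-A=\eta f(A)+\eta BA\xi_t+O(\eta\ell^5/\sqrt t+\eta^2\ell^4).$$

Apply Lemma 3 to $BA\xi_t$. Over any $O(1/\eta)$ consecutive steps, the last two terms sum to $O(\ell^5\sqrt\eta)=O(\eta^{2/5})$. For each fixed $s_1$, Gronwall's inequality therefore gives

$$|A(t+j)-\varphi_{\eta j}(A(t))|\le C(s_1)\,\eta^{2/5}\qquad(0\le j\le s_1/\eta). \tag{10}$$

By (7), there is $s_0$ such that $\varphi_s$ at least halves $|D|$ on $\mathcal C$ for all $s\ge s_0$. Apply (10) on blocks of $\lceil s_0/\eta\rceil$ steps. Within each block $\Phi$ changes by $O(\eta^{2/5})$, and across it $|D|$ is halved up to an error $O(\eta^{2/5})$. Together with (7) at $s=0$, this yields

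$$|D(A(t))|+|A(t)-\Phi(A(t))|\le C(e^{-\beta\eta t}+\eta^{2/5}), \tag{11}$$

$$|\Phi(A(t))-\Phi(A(0))|\le C\ell\eta^{2/5}\qquad(t\le t_0). \tag{12}$$

For $t\ge t_0$, the right side of (11) is $O(\eta^{2/5})$.

*Step 3: the slow motion.* Let $t>t_0$, and put

$$V_t=BAA^T\tilde W_tA-\tilde W_tAA^TBA,\qquad S_t=A^T(\tilde W_t-\hat W_t)A .$$

By (9) and (11), the update (3) has the form

$$A(t)-A=\eta f(A)+\eta BA\xi_t+\kappa\eta^2V_t+\eta\Delta_t,$$

$$\Delta_t=(\hat B_{t-1}-B)A\xi_t+BAS_t+O(\ell^3/t+\ell\eta^{2/5}/\sqrt t).$$

In particular, $\Delta_t=O(\ell^3/\sqrt t)=O(\eta^{2/5})$, and the step is $O(\eta\ell^2)$.

Expand $\Phi$ to second order. By Lemma 2, the term $\partial\Phi(A)[f(A)]$ vanishes. Since $S_t$ is symmetric, Lemma 2 and (11) also give $\partial\Phi(A)[BAS_t]=O(\eta^{2/5}\ell^2/\sqrt t)$. Therefore

$$\Phi(A(t))-\Phi(A)=\eta^2Y_t+\eta Y_t'+O\Big(\frac{\eta\ell^3}t+\frac{\eta^{7/5}\ell^2}{\sqrt t}+\eta^{12/5}\ell^2\Big),$$

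where

$$Y_t=\kappa\,\partial\Phi(A)[V_t]+\tfrac12\partial^2\Phi(A)[BA\xi_t,BA\xi_t],\qquad Y'_t=\partial\Phi(A)[(\hat B_{t-1}-B)A\xi_t].$$

Sum over any window of $O(\eta^{-2})$ steps after $t_0$.

- The remainders contribute $O(\eta\ell^3\log t_\eta+\eta^{2/5}\ell^2)=o(1)$.
- Apply Lemma 3 to $\eta^{-2/5}Y_t'$ times the predictable indicator of $|\hat B_{t-1}-B|\le\eta^{2/5}$. By (9), this indicator equals 1 on our event. Hence $\eta\sum Y_t'=O(\eta^{2/5}\ell)=o(1)$.
- The conditional mean of $Y_t$ given the past is a smooth function of $A$. By Lemma 2 it equals $h$ on $\mathcal M$, so it is $h(\Phi(A))+O(\eta^{2/5})$. By Lemma 3, the centered part of $\eta^2\sum Y_t$ is $O(\eta\ell)=o(1)$.

Thus, uniformly over these windows,

$$\Phi(A(t))-\Phi(A(t'))=\eta^2\sum_{t'\le u<t}h(\Phi(A(u)))+o(1). \tag{13}$$

*Step 4: conclusion.* We have $A(t)-\varphi_{\eta t}(A(0))=o(1)$ uniformly for $t\le\min(t_0,t_*)$. For $\eta t\le s_1$ this is (10). For later times, both terms are within $Ce^{-\beta s_1}+o(1)$ of $\Phi(A(0))$ by (7), (11) and (12), and $s_1$ is arbitrary. Hence $t_*>t_0$, and (a) follows.

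The field $h$ is Lipschitz on compact subsets of $\mathcal M$, and $\eta^2t_0\to0$. By (11)–(13) and Gronwall's inequality, $A(t)-X(\eta^2t)=o(1)$ for $t_0\le t\le\min(t_*,\tau_1/\eta^2)$. Hence $t_*>\tau_1/\eta^2$, and (b) follows.

For (c), let $X_*$ be a $W$-orthonormal basis of the sink, and put $g(X)=|XX^T-X_*X_*^T|$. The map $X\mapsto XX^T$ embeds the space of $W$-orthonormal frames modulo orthogonal matrices. So there is $C_1\ge1$ such that every solution $X'$ of (5) starting near the sink satisfies $g(X'(\tau))\le C_1e^{-\beta\tau}g(X'(0))$.

Fix a small $d>0$, and put $d'=d/(2C_1)$. Choose $\tau_1$ so large that $C_1e^{-\beta\tau_1}\le1/4$ and $g(X(\tau))\le d'/2$ for $\tau\ge\tau_1$. By (b), the inequality $g(\Phi(A(t')))\le d'$ holds at $t'=\lfloor\tau_1/\eta^2\rfloor$.

Whenever this inequality holds, (13) and Gronwall's inequality show that $g(\Phi(A(t)))\le d$ for the next $\lceil\tau_1/\eta^2\rceil$ steps, and that the bound $d'$ holds again at their end. By (11), no exit from $\mathcal C$ occurs if $d$ is small. Induction carries this up to $t_\eta$. Since $d$ is arbitrary, (c) follows. ■

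In the rest of the proofs, we multiply $A$ and $X$ by $\sqrt\nu$. In (4) and (5), this replaces $W$ and $\Sigma$ by $W/\nu$ and $\Sigma/\nu$, and leaves $B$ unchanged. Under Assumption S we may therefore take $W=I$ and $\Sigma=\rho I$, with $\rho=\sigma^2/\nu$. Then $\mathcal M=\{X:X^TX=I,\ J\succ0\}$.

**Lemma 4** *Under Assumption S, $K=\gamma I$. Put $R=BX-XJ$, and let $T$ be the symmetric solution of $JT+TJ=2R^TR$. Then (5) reads*

$$dX/d\tau=\gamma\big[(\theta I-B)R+BXT\big]. \tag{14}$$

Proof: We have $\xi=\rho(I-\zeta\zeta^T)$ with $\zeta$ standard normal in $\mathbf R^L$, and $\mathcal L_XU=JU+UJ$. Hence

$$K+K^T=-\mathbf E\int_0^\infty\frac{d}{ds}U_s^2\,ds=\mathbf E\xi^2=\rho^2(L+1)I=2\gamma I.$$

Work in an eigenbasis of $J$. Conjugation by a diagonal sign matrix commutes with $\mathcal L_X$ and preserves the law of $\xi$, so it preserves $K$. Thus $K$ is diagonal, and $K=\gamma I$.

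Next, $B^2X=BR+BXJ$ and $\Pi_X[BXJ]=0$, so $h=\gamma\Pi_X[(\theta I-B)R]$. Since $X^TR=0$ and $X^TBR=R^TR$, the formula for $\Pi_X$ gives (14). ■

Let $\Lambda\subset\{1,\dots,r\}$ have $L$ elements, and put $E_\Lambda=\operatorname{span}(e_k:k\in\Lambda)$. Order the eigenbasis with $\Lambda$ first. Subspaces near $E_\Lambda$ are then the spans of $\binom IZ$, with coordinates $Z_{jk}$ for $j\notin\Lambda$ and $k\in\Lambda$.

**Lemma 5** *For $W=I+\lambda Q$ and $\Sigma=\rho I+\lambda Q$, the induced dynamics satisfies*

$$\frac{dZ_{jk}}{d\tau}=\gamma(\theta-b_j)(b_j-b_k)Z_{jk}-\gamma\theta\lambda b_kQ_{jk}+O(|Z|^2+\lambda^2). \tag{15}$$

Proof: Write $B=\operatorname{diag}(B_1,B_2)$. Take the basis $X=\binom{X_1}{X_2}=\binom IZX_1$, where $X_1$ is the positive definite matrix which makes $X^TWX=I$. By the definition of $\Pi_X$,

$$h=BXS-B^2XK-\kappa WXJ$$

for a symmetric matrix $S$ depending smoothly on $(Z,\lambda)$. At $(0,0)$ we have $X_1=I$, $J=B_1$, $K=\gamma I$ and $h=0$, so $S=\gamma B_1+\kappa I$. To first order, the lower block of $h$ is therefore

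$$h_2=B_2Z(\gamma B_1+\kappa I)-\gamma B_2^2Z-\kappa(Z+\lambda Q_{21})B_1 .$$

Finally, $dZ/d\tau=(h_2-Zh_1)X_1^{-1}$ agrees with $h_2$ to first order. Taking entries and using $\kappa=\gamma\theta$ gives (15). ■

**Proof of theorem 2:** Put $F=B(B-\theta I)^{-1}$, so that $H=X^TFX$. We have $F(\theta I-B)=-B$ and $FB=B+\theta F$. By (14),

$$X^TF\,\frac{dX}{d\tau}=\gamma\big[-R^TR+(J+\theta H)T\big].$$

Add the transpose and use $JT+TJ=2R^TR$. This gives

$$\frac{dH}{d\tau}=\kappa\,(HT+TH). \tag{16}$$

Thus $H(\tau)=\Psi^TH(0)\Psi$, where $d\Psi/d\tau=\kappa\Psi T$ and $\Psi(0)=I$. Since $\Psi$ is invertible, the signature is constant. Moreover,

$$\det H(\tau)=\det H(0)\exp\Big(2\kappa\int_0^\tau\operatorname{Tr}T\Big),\qquad\operatorname{Tr}T=\operatorname{Tr}(J^{-1}R^TR)\ge\frac{|R|^2}{b_1}. \tag{17}$$

This proves (a).

Suppose that $\det H(0)\ne0$. If $Jv=0$, then $BXv=0$ and hence $Hv=0$. Therefore the compact set $\{X^TX=I,\ |\det H|\ge|\det H(0)|\}$ lies in $\mathcal M$. The solution stays in this set, so it exists for all $\tau\ge0$.

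Since $\det H$ is bounded, (17) gives $\int_0^\infty|R|^2d\tau<\infty$. The derivative of $R$ is bounded, so $R\to0$. Every limit subspace is thus $B$-invariant with $J\succ0$, and hence is some $E_\Lambda$. There are finitely many of these and the limit set is connected, so the span converges to one of them.

By Lemma 5, the linearization at $E_\Lambda$ has the eigenvalues

$$\gamma(\theta-b_j)(b_j-b_k),\qquad j\notin\Lambda,\ k\in\Lambda .$$

None is zero. Such an eigenvalue is positive exactly when $b_j$ lies between $\theta$ and $b_k$. Hence $E_\Lambda$ is a sink exactly when $\Lambda$ consists of the $p$ eigenvalues immediately above $\theta$ and the $L-p$ immediately below it, for some $0\le p\le L$. In that case $E_\Lambda=E_{m+L-p}$.

By the stable manifold theorem, the initial values attracted to the other $E_\Lambda$ form a null set. The set $\det H=0$ is also null, because $\det H$ is a nonzero analytic function on the connected Grassmann manifold. Almost every trajectory therefore tends to one of the sinks just listed. Any further sink would have an open basin, so (b) follows.

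At $E_\Lambda$, the eigenvalues of $H$ are $b_k/(b_k-\theta)$ for $k\in\Lambda$. The conserved signature thus determines $p$, which proves (c). ■

**Lemma 6** *Under Assumption S, suppose that $(e_1,\dots,e_L)^TG_0$ is invertible. Then $\delta G_0\in\mathcal U$ for small $\delta>0$, and the span of $\Phi(\delta G_0)$ tends to $E_L$ as $\delta\to0$.*

Proof: Along (4), put $G=A^TA=I-D$ and $J=A^TBA$. For small $\delta$ we start with $0\prec G\prec I$. Since $dD/ds=-(JD+DJ)$, the matrix $D$ stays positive definite. So the solution is bounded and exists for all $s\ge0$. Also,

$$\frac d{ds}\log\det G=2\operatorname{Tr}[J(G^{-1}-I)]\ge0,$$

and hence $G\succeq(\det G|_{s=0})\,I$.

Let $P=AG^{-1}A^T$ be the projection onto $\operatorname{span}A$. Differentiating $\operatorname{Tr}(BP)=\operatorname{Tr}(G^{-1}J)$ gives

$$\frac d{ds}\operatorname{Tr}(BP)=2\operatorname{Tr}\big[(G^{-1}-I)\,A^TB(I-P)BA\big]\ge0 . \tag{18}$$

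Among orthogonal projections of rank $L$, the unique maximizer of $\operatorname{Tr}(BP)$ is $P_L$.

For fixed $s$, we have $\delta^{-1}\varphi_s(\delta G_0)\to e^{sB}G_0$ as $\delta\to0$. The span of $e^{sB}G_0$ tends to $E_L$ as $s\to\infty$. Choose first $s$ large and then $\delta$ small. By (18), $P$ stays in any prescribed neighborhood of $P_L$ after time $s$.

If this neighborhood is small, then $J\succeq(b_L/2)G$, so $J$ is uniformly positive definite after time $s$. Since $d\operatorname{Tr}D/ds=-2\operatorname{Tr}(JD)$, the matrix $D$ decays exponentially. Hence $A$ converges to a point of $\mathcal M$, whose span is as close to $E_L$ as prescribed. ■

**Proof of theorem 3:** At and near $E_L$, the matrix $H$ is nonsingular with $p=\min(L,m)$ positive eigenvalues. For this $p$ we have $m+L-p=\max(L,m)$.

Call $G_0$ *good* if $\delta G_0\in\mathcal U$ and the solution of (5) from $X(0)=\Phi(\delta G_0)$ satisfies

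$$|X(0)X(0)^T-P_L|<d/2,\qquad X(\tau)X(\tau)^T\to P_{\max(L,m)}.$$

Lemma 6 applies to almost every $G_0$. Since $\Phi$ is a submersion, the preimage of the exceptional set of Theorem 2(c) is null. Hence, for small $\delta$, the matrix $G_0$ is good with probability greater than $1-d/3$.

Fix such a $\delta$. For large $\tau_0$, with probability greater than $1-2d/3$, the matrix $G_0$ is good and

$$|\varphi_{\tau_0}(\delta G_0)\varphi_{\tau_0}(\delta G_0)^T-P_L|<d/2,\qquad\sup_{\tau\ge\tau_0}|X(\tau)X(\tau)^T-P_{\max(L,m)}|<d/2 .$$

For each such $G_0$, Theorem 1(a) and (c) show that the conditional probability of the asserted inequalities tends to one as $\eta\to0$. Dominated convergence completes the proof. ■

**Proof of theorem 4:** We absorb the factor $1/\nu$ into $\lambda$. By Lemma 5 and the implicit function theorem, the sink persists for small $\lambda$, at

$$Z_{jk}=\frac{\lambda\,\theta\,b_kQ_{jk}}{(\theta-b_j)(b_j-b_k)}+O(\lambda^2).$$

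It attracts a neighborhood of $E$ which does not depend on $\lambda$. By Lemma 1, $A(0)$ remains in $\mathcal U$, and $\Phi(A(0))$ is continuous in $\lambda$. By continuous dependence on parameters, the solution of (5) still enters that neighborhood. Thus Theorem 1(c) applies.

Take the basis $X_\lambda$ used in Lemma 5. For the indices $j,k$ in the statement,

$$(BX_\lambda-WX_\lambda J)_{jk}=(b_j-b_k)Z_{jk}-\lambda b_kQ_{jk}+O(\lambda^2)=\frac{\lambda\,b_jb_kQ_{jk}}{\theta-b_j}+O(\lambda^2).$$

This is nonzero for small $\lambda\ne0$. Since (1) forces $\Gamma=A^TBA$, no basis of the sink solves (1). ■
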